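# Fast Rates for Rule Learning with Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The LPRules algorithm of Kotłowski and Słowiński (2009) relabels a training set to make it monotone and fits the new labels with a rule ensemble. Its regret is known to be $O(\sqrt{m/n}/\gamma)$ for $n$ objects, $m$ attributes and margin $\gamma$. We show that, up to logarithmic factors, the regret is at most the *square* of this quantity, and at most $1/(\gamma n)$ for fixed $m$, provided three of the attributes are continuous and satisfy a bounded dependence condition. Nothing is assumed about the amount of label noise. The result follows from a data-dependent inequality which holds for every monotonically constrained distribution and also gives the optimal leading term in the worst case. We prove that the rate $1/(\gamma n)$ cannot be improved and that two attributes are not enough.

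## 1. Introduction

In many classification problems it is known in advance that better attribute values should not lead to a worse class. Kotłowski and Słowiński (2009) express this knowledge as a constraint on the distribution and exploit it in the algorithm LPRules. The algorithm splits a $K$-class problem into $K-1$ binary ones, makes each binary dataset monotone by changing as few labels as possible, and separates the result with a rule ensemble. Their main theorem (Theorem 5 in their paper) states that, with probability at least $1-\delta$, the regret with respect to the Bayes classifier is at most

$$M\left(2(K-1)\sqrt{\frac{\log\frac{2(K-1)}{\delta}}{n}}+\sqrt{\frac mn}\sum_{k=2}^K\frac1{\gamma_k}\right),\tag{1}$$

where $\gamma_k$ is the margin of the $k$-th ensemble on the monotonized data and $M$ is a universal constant.

The margin theorem behind (1) (Koltchinskii & Panchenko, 2002) has since been refined (Høgsgaard & Larsen, 2025; Høgsgaard, 2026). For simple base classifiers the dependence on the margin has been reduced by means of the $\gamma$-VC dimension (Alon et al., 2021a), which is $O_m(\gamma^{-1}\log^{m-1/2}(1/\gamma))$ for boxes (da Cunha et al., 2026). These results give rates close to $1/n$ when there are almost no margin errors on the original labels. In LPRules every relabeled object is such an error, so for noisy data the resulting bounds remain of order $n^{-1/2}$ at best. The usual route to faster rates on noisy data is a low-noise assumption (Tsybakov, 2004; Massart & Nédélec, 2006).

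A second line of work gives a priori rates for empirical risk minimization over all monotone functions or similarly large classes (Han et al., 2019; Han, 2021; Kitagawa et al., 2021). Closest in spirit to our result is that of Meyer and Woodroofe (2000). They bound the expected squared error of isotonic regression with Gaussian noise by the expected complexity of the fit, divided by $n$. Their argument uses Stein's identity and the squared loss.

We show that monotonization gives a fast rate in classification with no low-noise assumption. If the attribute distribution is $b$-regular (Section 4), then (1) can be replaced by

$$M\,b\,\log^5\!\Big(\frac{nK}{\delta}\Big)\,\frac mn\sum_{k=2}^K\frac1{\gamma_k^2},$$

and for fixed $m$ the dependence on $1/\gamma_k$ is nearly linear. The algorithm is unchanged. The reason is that monotonization fits the noise wherever the order leaves room to do so, and fitted noise cannot be separated with a large margin. A large margin is therefore evidence that little noise has been fitted.

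Our main result, Theorem 5, holds under the same assumptions as (1) and contains the fast rate as a special case. Sections 3–5 analyze the three phases of the algorithm, Section 6 combines them, and Section 7 gives lower bounds.

## 2. Problem Statement

Let $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge2$, be an i.i.d. sample from a distribution $P$ on $\mathbb R^m\times\{1,\dots,K\}$. We write $x\succeq x'$ for the coordinatewise order and call a function *monotone* if it is nondecreasing in this order. Throughout, $P$ is *monotonically constrained*, which means that $P(y\ge k\mid x)$ is monotone for each $k$. The loss is $L(y,k)=|y-k|$, the Bayes risk is $L^*$, and the *regret* of a classifier $h$ is $\mathbb EL(y,h(x))-L^*$.

A *rule* is a function $\mathbb 1[x\succeq s]$ or $-\mathbb 1[x\preceq s]$. Infinite thresholds are allowed, so the constants $\pm1$ are rules. An *ensemble* is a finite convex combination of rules, and is therefore monotone. An ensemble $f$ *realizes* labels $\sigma_i\in\{-1,1\}$ of points $a_i$ *with margin* $\gamma\in(0,1]$ if $\sigma_if(a_i)\ge\gamma$ for all $i$.

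For $k=2,\dots,K$, let $y_{ik}=1$ if $y_i\ge k$ and $y_{ik}=-1$ otherwise. A labeling $y'\in\{-1,1\}^n$ is *monotone* if $x_i\succeq x_j$ implies $y'_i\ge y'_j$. A *monotonization* of $(y_{ik})_i$ is a monotone labeling that differs from it in as few places as possible. LPRules computes a monotonization for each $k$, finds an ensemble $f_k$ realizing it with some margin $\gamma_k$, and returns

$$h(x)=1+\sum_{k=2}^K\mathbb 1[h_k(x)=1],\qquad h_k=\operatorname{sgn}f_k.$$

Our upper bounds hold simultaneously for all choices of the monotonizations, the ensembles and the margins, and for either value $\operatorname{sgn}0=\pm1$.

We put $\ell=\log(2n)$, with natural logarithms. The letters $C,c,M$ denote positive universal constants, and $C_m,c_m$ depend on $m$ only. Their values may change between occurrences. For a vector $z$ and a set of indices $G$ we write $z(G)=\sum_{i\in G}z_i$. Suprema are assumed measurable, as usual.

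We use three standard facts (see Vershynin, 2018). Let $\xi_1,\dots,\xi_N$ be independent and centered, each ranging in an interval of length 2.

- A fixed signed sum of them exceeds $\sqrt{2Nt}$ with probability at most $e^{-t}$ (Hoeffding's inequality).
- A family $\mathcal G$ of subsets of $\{1,\dots,N\}$ with VC dimension at most $d$, where $d\ge1$, has at most $(N+1)^d$ members (Sauer's lemma).
- For such a family, $\mathbb E\max_{G\in\mathcal G}|\xi(G)|\le C\sqrt{Nd}$. Hence, by the bounded differences inequality, with probability at least $1-e^{-t}$,

$$\max_{G\in\mathcal G}|\xi(G)|\le C\sqrt{N(d+t)}.\tag{2}$$

## 3. Binary Decomposition

Let $\eta_k(x)=2P(y\ge k\mid x)-1$. The Bayes classifier $h_k^*$ of the $k$-th binary problem equals $1$ where $\eta_k\ge0$ and $-1$ elsewhere, so it is monotone. The following is the reduction of Kotłowski and Słowiński (2009), written in terms of regret.

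**Lemma 1.** *We have*
$$\mathbb EL(y,h(x))-L^*\le\sum_{k=2}^K\mathbb E\Big[|\eta_k(x)|\,\mathbb 1[h_k^*(x)f_k(x)\le0]\Big].$$

*Proof.* Since $y-h(x)=\sum_k(\mathbb 1[y\ge k]-\mathbb 1[h_k(x)=1])$, the risk of $h$ is at most the sum of the binary risks of the $h_k$. Any classifier $g$ satisfies $|y-g(x)|=\sum_k|\mathbb 1[y\ge k]-\mathbb 1[g(x)\ge k]|$, so $L^*$ is at least the sum of the binary Bayes risks. The binary regret of $h_k$ is $\mathbb E\big[|\eta_k|\mathbb 1[h_k\ne h_k^*]\big]$, and $h_k\ne h^*_k$ implies $h_k^*f_k\le0$. □

In the next two sections we fix $k$ and omit it. Thus $y_i\in\{-1,1\}$, and we put $u(x)=|\eta(x)|$ and $u_i=u(x_i)$.

## 4. Data Monotonization

We order the indices of the objects by dominance, breaking ties by index: $i\sqsubseteq j$ if $x_i\preceq x_j$ and, in case $x_i=x_j$, also $i\le j$. This is a partial order. For $S\subseteq\{1,\dots,n\}$ define

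$$\Lambda(S)=\max\frac{q^3}{|\{i\in S: i_1\sqsubseteq i\sqsubseteq i_q\}|},$$

where the maximum is over all chains $i_1\sqsubset\dots\sqsubset i_q$ in $S$, of any length $q\ge1$. We set $\Lambda(\emptyset)=0$; otherwise $\Lambda(S)\ge1$. This quantity does not involve the labels. It is small when the box spanned by each chain holds at least as many objects as it would in a three-dimensional grid.

Call the distribution of $x$ *$b$-regular* if $m\ge3$ and, after reordering the attributes, it has a density $p$ with $\sup p\le b\inf p$ with respect to a product $\nu_1\times\nu_2\times\nu_3\times\nu'$. Here $\nu_1,\nu_2,\nu_3$ are atomless distributions on $\mathbb R$, and $\nu'$ is an arbitrary distribution of the remaining attributes, which may be discrete or dependent on one another. For example, three or more independent continuous attributes are 1-regular.

**Theorem 1.** *If the distribution of $x$ is $b$-regular, then with probability at least $1-\delta$,*
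$$\Lambda(\{1,\dots,n\})\le C\big(b+\log^2(n/\delta)\big).$$

*Proof.* We apply the classical first-moment bound for chains (Bollobás & Winkler, 1988) inside each box. Fix $i\ne j$. Condition on $x_i$ and $x_j$, with $x_i\preceq x_j$, and on which of the other objects fall in the box $[x_i,x_j]$. Let $N$ be their number. They are i.i.d., with density at most $b$ relative to the normalized restriction of the product measure to the box.

Under that product measure, $q$ given objects increase in a given order on all three distinguished attributes with probability $(q!)^{-3}$. Hence the $N$ objects contain a chain of length $q$ with probability at most
$$(bN)^q/(q!)^3\le(e^3bN/q^3)^q.$$
Let $\tau=\log(n^2/\delta)$. For $q=\lceil\max\{(e^4bN)^{1/3},\tau\}\rceil$ this probability is at most $e^{-q}\le\delta/n^2$.

By the union bound, with probability at least $1-\delta$, for all $i\neq j$ each chain from $i$ to $j$ has length $q'\le\max\{(e^4bN)^{1/3},\tau\}+2$. There are almost surely no ties, so its interval has $N+2\ge q'$ elements. Thus $q'^3/(N+2)\le\max\{Cb,(\tau+2)^2\}$. □

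For the rest of this section the points $x_1,\dots,x_n$ and the set $S$ are fixed and arbitrary, and $\Lambda=\Lambda(S)$. A set $F\subseteq S$ is *convex* if it contains every element of $S$ lying between two of its elements. Its *width* $w(F)$ is the largest size of an antichain in $F$. The *depth* of $i\in F$ is the length of the longest chain in $F$ ending at $i$.

Elements of equal depth form an antichain, so at most $q\,w(F)$ elements have depth at most $q$. If $F$ is convex with largest depth $H$, then $H^3\le\Lambda|F|\le\Lambda Hw(F)$. Consequently,

$$H\le\sqrt{\Lambda w(F)},\qquad |F|\le\Lambda^{1/2}w(F)^{3/2}.\tag{3}$$

Let $Q\subseteq S$ be convex. An *upper set* of $Q$ is a subset closed under moving up in $Q$; it is convex too. We first show that an upper set can be described by few elements, apart from its lowest layers.

**Lemma 2.** *Let $F$ be an upper set of $Q$ of width $w\ge1$, and let $q\ge1$ be an integer. There is an upper set $F_q\subseteq F$ of $Q$, generated by at most $2\Lambda w\ell/q^2$ elements, which contains all elements of $F$ of depth at least $q$. If there are no such elements, one can take $F_q=\emptyset$.*

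*Proof.* Suppose that some element has depth $q$. Let $F'$ consist of the elements of depth at most $q$, so that $|F'|\le qw$. An element $i$ of depth $q$ ends a chain of length $q$ in $F$. The interval spanned by this chain lies in $F'$ and has at least $q^3/\Lambda$ elements. So a uniformly random element of $F'$ is $\sqsubseteq i$ with probability at least $\pi=q^2/(\Lambda w)$. In particular, $\pi\le1$.

Draw $\lceil\ell/\pi\rceil\le2\ell/\pi$ elements of $F'$ independently. The probability that none of them is $\sqsubseteq i$ is at most $e^{-\ell}=1/(2n)$. Hence some outcome generates an upper set containing all elements of depth $q$. Each element of larger depth lies above one of these. □

It follows that, over a small family of upper sets, the noise is only a small fraction of the width.

**Lemma 3.** *Let $\xi_i$, $i\in Q$, be independent and centered, each ranging in an interval of length 2. Let $v,t\ge1$, and let $\mathcal F$ be a fixed family of at most $e^v$ upper sets of $Q$. With probability at least $1-e^{-t}$, every $F\in\mathcal F$ satisfies*
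$$\xi(F)\le\frac{w(F)}{16}+C\Lambda(v\ell^2+t^2).$$

*Proof.* We use chaining. For each nonempty $F\in\mathcal F$ fix the sets $F_q$ of Lemma 2, and write $w=w(F)$. Then $F_1=F$, and by (3), $F_q=\emptyset$ for $q>\min\{n,\sqrt{\Lambda w}\}$. Therefore
$$\xi(F)=\sum_q\big(\xi(F_q)-\xi(F_{2q})\big),$$
where $q$ runs over $1,2,4,\dots$ up to $\min\{n,\sqrt{\Lambda w}\}$.

The sets $F_q$ and $F_{2q}$ differ only in elements of depth less than $2q$, so each increment is a signed sum of at most $2qw$ variables. For given $w$ and $q$, the pair $(F_q,F_{2q})$ is determined by $F$, and also by the generators of the two sets. Hence it takes at most $e^{v_q}$ values, where
$$v_q=\min\{v,\;3\Lambda w\ell^2/q^2\}.$$
There are at most $n^2\le e^{2\ell}$ pairs $(w,q)$. By Hoeffding's inequality and the union bound, with probability at least $1-e^{-t}$, every nonempty $F\in\mathcal F$ satisfies
$$\xi(F)\le2\sum_q\sqrt{qw\,v_q}+2\sum_q\sqrt{qw(t+2\ell)}.$$

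Put $q_0=(3\Lambda w\ell^2/v)^{1/2}$. The terms of the first sum equal $\sqrt{wvq_0}\min\{\sqrt{q/q_0},\sqrt{q_0/q}\}$, so this sum is at most $C\sqrt{wvq_0}$. The second sum is geometric and is at most $C\big(w(t+2\ell)\sqrt{\Lambda w}\big)^{1/2}$. Together,
$$\xi(F)\le Cw^{3/4}\big(\Lambda(v\ell^2+t^2)\big)^{1/4}.$$
Young's inequality completes the proof. □

Since $\Lambda$ does not change when the order is reversed, Lemma 3 also holds for lower sets. We can now prove the central step: if the monotonization happens to be simple, then it is accurate.

**Theorem 2.** *Fix $x_1,\dots,x_n$ and $S$, and let $d,t\ge1$. Let $\mathcal A$ be a fixed family of monotone labelings with VC dimension at most $d$. With probability at least $1-4e^{-t}$ over the labels, every monotonization $y'$ that belongs to $\mathcal A$ satisfies*
$$\sum_{i=1}^nu_i\,\mathbb 1[y_i'\ne h^*(x_i)]\le C\Big(\Lambda(S)(d\ell^3+t^2)+\sqrt{(n-|S|)(d+t)}\Big).$$

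*Proof.* Denote the expression in the large parentheses by $\Phi$. Let $I_\pm=\{i:h^*(x_i)=\pm1\}$ and $z_i=-h^*(x_i)y_i$. Then $\mathbb Ez_i=-u_i$, and we put $\xi_i=z_i+u_i$. Reversing the Bayes labels on a set $G$ lowers the number of disagreements with $y$ by $z(G)$. Let $\Gamma$ be the largest such gain among all monotone labelings. It is attained by every monotonization.

Call $G$ *admissible* if it is contained in $I_-$ or in $I_+$ and reversing the Bayes labels on it gives a monotone labeling. In the first case $G\cap S$ is an upper set of the convex set $I_-\cap S$. In the second it is a lower set of the convex set $I_+\cap S$. Define the non-random number
$$\rho=\max_{G\text{ admissible}}\Big(\frac{w(G\cap S)}8-u(G)\Big).$$
We bound $\Gamma$ from both sides in terms of $\rho$, which will then cancel.

*Lower bound.* Let $G_0$ attain $\rho$. By symmetry assume $G_0\subseteq I_-$. Let $W\subseteq G_0\cap S$ be an antichain of size $w=w(G_0\cap S)$. The points $x_j$, $j\in W$, are distinct and incomparable, so their labels can be fitted freely. (Han et al., 2019, use antichains in this way in their lower bounds for isotonic regression.) Put
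$$E_j=\{i:x_i=x_j\},\qquad B=\{i\in I_-: x_i\succeq x_j\text{ and }x_i\ne x_j\text{ for some }j\in W\}.$$
The sets $B$ and $E_j$, $j\in W$, are disjoint subsets of $G_0$. The union of $B$ with any collection of the $E_j$ is admissible. Choosing those with $z(E_j)\ge1$, we get
$$\Gamma\ge Z:=z(B)+\sum_{j\in W}\mathbb 1[z(E_j)\ge1].$$

A nonempty sum of independent fair signs is positive with probability at least $1/4$. Each $z_i$ can be coupled with a fair sign so that they differ with probability $u_i/2$. Thus $P(z(E_j)\ge1)\ge1/4-u(E_j)/2$, and
$$\mathbb EZ\ge w/4-u(G_0)=\rho+w/8.$$
The variable $Z$ is a sum of at most $|G_0|$ independent terms, each ranging in an interval of length 2. By (3), $|G_0|\le n-|S|+\Lambda^{1/2}w^{3/2}$. By Hoeffding's and Young's inequalities, with probability at least $1-e^{-t}$,

$$\Gamma\ge\rho+\frac w8-\sqrt2\,w^{3/4}(\Lambda t^2)^{1/4}-\sqrt{2(n-|S|)t}\;\ge\;\rho-C\Phi.\tag{4}$$

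*Upper bound.* For $y'\in\mathcal A$ let $G=\{i:y_i'\ne h^*(x_i)\}$ and $G_\pm=G\cap I_\pm$. Both $G_-$ and $G_+$ are admissible, because the maximum and the minimum of two monotone labelings are monotone. By Sauer's lemma, $|\mathcal A|\le e^{d\ell}$.

Apply Lemma 3 with $v=d\ell$ to the sets $G_-\cap S$ and to the sets $G_+\cap S$. Apply (2) to the sets $G\setminus S$, which form a family of VC dimension at most $d$. With probability at least $1-3e^{-t}$, for all $y'\in\mathcal A$,
$$\xi(G_\pm\cap S)\le\frac{w(G_\pm\cap S)}{16}+C\Phi\le\frac{\rho+u(G_\pm)}2+C\Phi,\qquad \xi(G\setminus S)\le C\Phi,$$
where we used the definition of $\rho$. If $y'$ is also a monotonization, this gives
$$\Gamma=\xi(G)-u(G)\le\rho-\tfrac12u(G)+C\Phi.$$
Comparing with (4), we obtain $u(G)\le C\Phi$. □

Inequality (4) uses the fact that monotonization competes with *all* monotone labelings, including those outside $\mathcal A$. In the proof of (1) it is compared only with the Bayes classifier.

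## 5. Rule Ensembles

Let $d(\gamma)$ be the largest size of a subset of $\mathbb R^m$ on which every labeling is realized by some ensemble with margin $\gamma$. This is the $\gamma$-VC dimension of Alon et al. (2021a), taken for monotone rules. It is at least 1 and nonincreasing in $\gamma$.

**Theorem 3.** *For all $m$ we have $d(\gamma)\le Cm/\gamma^2$. For $m\ge2$ we also have*
$$d(\gamma)\le C_m\,\gamma^{-1}\log^{m-3/2}(e/\gamma).$$

The first bound is known (da Cunha et al., 2026). The second follows the discrepancy approach of Alon et al. (2021a) and da Cunha et al. (2026). It saves a logarithm over the bound for boxes, because monotonicity removes one dimension.

*Proof.* Suppose that all labelings of $a_1,\dots,a_N$ are realized with margin $\gamma$. For $v\in\mathbb R^N$, realizing the signs of $v$ shows that

$$\gamma\|v\|_1\le\max_{r\text{ a rule}}\sum_iv_ir(a_i).\tag{5}$$

Upper orthants have VC dimension $m$, and so do lower orthants. Averaging (5) over random signs $v$ gives $\gamma N\le C\sqrt{mN}$, which is the first bound.

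Ensembles are monotone, so the $a_i$ form an antichain. Consider a rule $\prod_j\beta_j$, where $\beta_j$ indicates that attribute $j$ is at least $s_j$, and suppose that it is nonzero at some $a_i$. Then no point of the antichain is below $s$ on all attributes, so $\prod_j(1-\beta_j)=0$ on the antichain. Expanding this product expresses the rule as a signed sum of fewer than $2^m$ indicators of boxes, each of which ignores some attribute. Negative rules are treated symmetrically.

We now use two published results.

- Any $N$ points in $\mathbb R^{m-1}$ can be given signs whose sum over every box is at most $\Delta=C_m\log^{m-3/2}(2N)$ in absolute value (Nikolov, 2017; on the line, alternate the signs).
- If every restriction of a set system on $N$ points has a signing with all set sums at most $\Delta$ in absolute value, then every vector in $[0,1]^N$ can be rounded to $\{0,1\}^N$ so that each set sum changes by at most $\Delta$ (Lovász et al., 1986).

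Deleting one attribute keeps the points of an antichain distinct. So every vector in $[0,1]^N$ has, for each $j$, a rounding with error at most $\Delta$ on all boxes that ignore attribute $j$. There are $2^{mN}$ possible $m$-tuples of roundings, so one tuple serves a set of vectors of volume at least $2^{-mN}$.

An $\ell_1$-ball of radius $R=N/2^{m+3}$ has volume $(2R)^N/N!\le(2eR/N)^N<2^{-mN}$. Hence two vectors in that set have a difference $v$ with $\|v\|_1>R$. The sum of $v$ over any box that ignores an attribute is at most $2\Delta$ in absolute value. Now (5) gives $\gamma R\le2^{m+1}\Delta$, that is, $N\le C_m\gamma^{-1}\log^{m-3/2}(2N)$. Solving for $N$ gives the second bound. □

Next we pass from the sample to the distribution without adding a term of order $n^{-1/2}$. We combine the classical ghost sample argument with the following result of Alon et al. (2021b). *If a class of partial $\{0,1\}$-valued functions on at most $N$ points, $N\ge2$, shatters no set of more than $d\ge1$ points, then there is a class of at most $\exp(Cd\log^2N)$ total functions which contains an extension of each of them.*

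**Theorem 4.** *For $t\ge1$, with probability at least $1-e^{-t}$, every ensemble $f$ and every $\gamma\in(0,1]$ satisfy*
$$n\,\mathbb E\big[u(x)\mathbb 1[h^*(x)f(x)\le0]\big]\le4\sum_{i=1}^nu_i\mathbb 1[h^*(x_i)f(x_i)<\gamma]+C\big(d(\gamma/3)\ell^2+t\big).$$

*Proof.* Fix an integer $j\ge1$ and consider the pairs $(f,\gamma)$ with $d(\gamma/3)\le j$. Associate with each pair the partial function equal to 1 where $h^*f\le0$, equal to 0 where $h^*f\ge\gamma$, and undefined elsewhere.

Suppose that these functions shatter a finite set, and let $\gamma$ be the smallest of the finitely many margins used. On at least half of the set $h^*$ has a common value $\sigma$. On that part the ensembles $(f-\sigma\gamma/2)/(1+\gamma/2)$ realize all labelings with margin $\gamma/3$. So the set has at most $2j$ points.

Write $\mu$ for the left side of the claim and $\hat\mu$ for the sum on the right. Let $a=C_1(j\ell^2+t)$ with a universal constant $C_1\ge4$ to be chosen. Take an independent sample $\tilde x_1,\dots,\tilde x_n$ and put $\tilde\mu=\sum_iu(\tilde x_i)\mathbb 1[h^*(\tilde x_i)f(\tilde x_i)\le0]$. This sum has mean $\mu$ and variance at most $\mu$. If $\mu\ge8$, Chebyshev's inequality gives $\tilde\mu\ge\mu/2$ with probability at least $1/2$. Therefore
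$$P\big(\exists(f,\gamma):\mu>4\hat\mu+2a\big)\le2P\big(\exists(f,\gamma):\tilde\mu>2\hat\mu+a\big).$$

Condition on the unordered pairs $\{x_i,\tilde x_i\}$, and extend the partial functions on these points to at most $e^{Cj\ell^2}$ total functions $g$. Put $\alpha_i=u(x_i)g(x_i)$ and $\tilde\alpha_i=u(\tilde x_i)g(\tilde x_i)$. The event on the right implies $\sum_i(\tilde\alpha_i-2\alpha_i)>a$ for some $g$. For fixed $g$ and $\lambda=4/9$, averaging over the order of the $i$-th pair gives
$$\mathbb Ee^{\lambda(\tilde\alpha_i-2\alpha_i)}\le\exp\Big(-\frac\lambda2(\alpha_i+\tilde\alpha_i)+\frac{9\lambda^2}8(\alpha_i-\tilde\alpha_i)^2\Big)\le1,$$
because $\alpha_i,\tilde\alpha_i\in[0,1]$. The failure probability for this $j$ is thus at most $2\exp(Cj\ell^2-4a/9)$. This is at most $2^{-j}e^{-t}$ when $C_1$ is large enough. It remains to sum over $j$. □

## 6. Generalization Bound

We can now state the main result.

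**Theorem 5.** *Let $P$ be monotonically constrained, let $\delta\in(0,1)$, and put $t=\log\frac{4(K-1)}\delta$ and $\ell=\log(2n)$. With probability at least $1-\delta$ the following holds. Whenever each $f_k$ realizes a monotonization of the $k$-th binary dataset with margin $\gamma_k$, the final classifier $h$ satisfies*

$$\mathbb EL(y,h(x))-L^*\le\frac Mn\sum_{k=2}^K\Big(d(\gamma_k/3)\,\ell^2+t+\Psi\big(d(\gamma_k)\big)\Big),$$

*where $M$ is a universal constant and*

$$\Psi(d)=\min_{S\subseteq\{1,\dots,n\}}\Big\{\Lambda(S)(d\ell^3+t^2)+\sqrt{(n-|S|)(d+t)}\Big\}.$$

The bound depends only on the training points and the margins. The square root is paid only for the objects left out of $S$, and $S$ may be chosen after seeing the data.

*Proof.* Fix $k$ and condition on $x_1,\dots,x_n$. For $j\ge1$, let $\mathcal A_j$ consist of the labelings of these points that some ensemble realizes with a margin $\gamma$ satisfying $d(\gamma)\le j$. These labelings are monotone. The VC dimension of $\mathcal A_j$ is at most $j$, since all labelings of a shattered set are realized with the smallest of the margins used.

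Let $S_j$ attain $\Psi(j)$. Neither $\mathcal A_j$ nor $S_j$ depends on the labels, so we may apply Theorem 2 to them, with $t_j=t+2\log(j+1)$ in place of $t$. We have $t_j\le t+2j$ and $t_j^2\le2t^2+Cj$. Hence, except with probability $\sum_j4e^{-t_j}\le3e^{-t}$, for every $j$ and every monotonization $y'\in\mathcal A_j$,

$$\sum_iu_i\mathbb 1[y_i'\ne h_k^*(x_i)]\le C\Psi(j).\tag{6}$$

Let $f_k$ realize a monotonization $y'$ with margin $\gamma_k$, so that $y'\in\mathcal A_{d(\gamma_k)}$. If $y'_i=h_k^*(x_i)$, then $h_k^*(x_i)f_k(x_i)\ge\gamma_k$. The sum in Theorem 4 is therefore at most the left side of (6). Thus, except with probability $4e^{-t}$,
$$n\,\mathbb E\big[|\eta_k|\,\mathbb 1[h_k^*f_k\le0]\big]\le C\Big(\Psi(d(\gamma_k))+d(\gamma_k/3)\ell^2+t\Big).$$
A union bound over $k$ and Lemma 1 finish the proof. □

Taking $S=\{1,\dots,n\}$, applying Theorems 1 and 5 with $\delta/2$ each, and using Theorem 3, we obtain the fast rate.

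**Corollary 1.** *If, in addition, the distribution of $x$ is $b$-regular, then with probability at least $1-\delta$,*
$$\mathbb EL(y,h(x))-L^*\le\frac{Mb\log^5(nK/\delta)}n\sum_{k=2}^K\min\Big\{\frac m{\gamma_k^2},\;\frac{C_m\log^{m-3/2}(e/\gamma_k)}{\gamma_k}\Big\}.$$

Taking $S=\emptyset$, we obtain a bound for arbitrary attributes.

**Corollary 2.** *For every monotonically constrained distribution, with probability at least $1-\delta$,*
$$\mathbb EL(y,h(x))-L^*\le M\sum_{k=2}^K\left(\sqrt{\frac{d(\gamma_k)+t}n}+\frac{d(\gamma_k/3)\ell^2+t}n\right).$$

By Theorem 3, the leading term in Corollary 2 never exceeds a constant multiple of (1). For fixed $m\ge2$ it replaces $1/\gamma_k$ by $\gamma_k^{-1/2}\log^{m/2-3/4}(e/\gamma_k)$.

Theorem 5 also gives fast rates for some distributions that are not $b$-regular. If $S$ is split into $J$ parts $S_1,\dots,S_J$, each chain has at least a $1/J$ fraction of its elements in one part, so $\Lambda(S)\le J^3\max_j\Lambda(S_j)$. For example, fix a nondegenerate Gaussian distribution with $m\ge3$ and let $\tau=\log(2n/\delta)$. With probability at least $1-\delta$ the sample lies in a cube of side $O(\sqrt\tau)$ around the mean. This cube splits into $O(\tau^m)$ cubes of side $\tau^{-1/2}$, on each of which the density varies by a bounded factor. Applying Theorem 1 in each of them gives Corollary 1 with a higher power of the logarithm and a constant depending on the distribution.

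Corollary 1 remains informative at the smallest margins that occur. Let $x$ have a density on $[0,1]^m$, $m\ge3$, between two positive constants. A grid with $g^m$ cells has at most $mg^{m-1}$ diagonals in the direction $(1,\dots,1)$, and an antichain meets at most one cell of each diagonal. For $g=\lceil n^{1/m}\rceil$ all cells contain $O(\ell)$ objects with high probability, so the sample has width $w=O(n^{1-1/m}\ell)$. Equally weighted rules at the minimal positive and the maximal negative points realize any monotone labeling with margin $1/(2w)$.

For maximum-margin ensembles, Corollary 1 therefore gives at most $n^{-1/m}$ up to logarithms. This is the familiar worst-case rate of monotone estimation (Han et al., 2019; Kitagawa et al., 2021). At margins of order $n^{-(1-1/m)}$, the bound (1) tends to infinity.

## 7. Lower Bounds

In this section the labels take only the values $1$ and $K$, so all binary problems coincide. Predicting class $k$ costs $K-1$ times as much as the randomized binary prediction that is positive with probability $(k-1)/(K-1)$. It is therefore enough to treat randomized learners for $K=2$.

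The first result uses the standard hypercube method. It shows that the leading term of Corollary 2 is optimal up to a universal constant, and that Corollary 1 is optimal up to logarithms for fixed $m$ and $b$. Both statements are for fixed confidence and equal margins.

**Theorem 6.** *Let $\mathcal P_\gamma$ be the set of monotonically constrained distributions under which, almost surely, every monotonization can be realized with margin $\gamma$. Fix any learning algorithm.*

*(a) If $n\ge d(\gamma)$, its expected regret is at least $c(K-1)\sqrt{d(\gamma)/n}$ for some $P\in\mathcal P_\gamma$.*

*(b) If $2m+3\le1/\gamma\le n^{1-1/m}$, its expected regret is at least $c_m(K-1)/(\gamma n)$ for some $P\in\mathcal P_\gamma$ with $x$ uniform on $[0,1]^m$.*

*Proof.* (a) Let $x$ be uniform on points $a_1,\dots,a_d$ attaining $d=d(\gamma)$. They form an antichain. Put $\varepsilon=\frac14\sqrt{d/n}$. For $\sigma\in\{-1,1\}^d$, let $\eta(x)=\varepsilon$ if $x\succeq a_j$ for some $j$ with $\sigma_j=1$, and $\eta(x)=-\varepsilon$ otherwise. This distribution belongs to $\mathcal P_\gamma$, and $\eta(a_j)=\sigma_j\varepsilon$.

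Changing one $\sigma_j$ changes the law of the sample by at most $(n/d)\,4\varepsilon^2/(1-\varepsilon^2)\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality the change in total variation is at most $1/2$. For uniformly random $\sigma$, the algorithm thus disagrees with $\sigma_j$ at $a_j$ with probability at least $1/4$. Its average regret is at least $\varepsilon/4$.

(b) Divide the cube into half-open cells of side $1/g$, where $g=\lceil n^{1/m}\rceil$. Each has volume between $2^{-m}/n$ and $1/n$. At least $g^{m-1}/m$ cells have lower corners with the same sum of coordinates. Choose $N=\lfloor(1/\gamma-1)/(2m+2)\rfloor\ge c_m/\gamma$ of them, with lower corners $a_1,\dots,a_N$.

Let $e_1,\dots,e_m$ be the unit vectors. For $J\subseteq\{1,\dots,N\}$, let $U_J$ be the union of the orthants $\{x\succeq a_j+e_l/g\}$ for all $j,l$ and the orthants $\{x\succeq a_j\}$ for $j\in J$. The set $U_\emptyset$ misses all chosen cells, and $U_J$ is obtained from it by adding the cells in $J$. Let the label be $1$ on $U_J$ and $-1$ elsewhere.

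Every sample is then already monotone. If $r_1,\dots,r_T$, with $T\le(m+1)N$, are the indicators of these orthants, the ensemble $(2\sum_ir_i-1)/(2T+1)$ realizes its labels with margin $\gamma$. Each chosen cell contains no training object with probability at least $(1-1/n)^n\ge1/4$. For uniformly random $J$, its label is then a fair sign given the sample. The average regret is therefore at least $2^{-m}N/(8n)$. □

By part (a), some condition on the attributes is needed for a fast rate. The next result explains why ours involves three attributes, and why $t$ is squared in Theorem 5.

**Theorem 7.** *Let $m\in\{2,3\}$, let $x$ be uniform on $[0,1]^m$, and let $\eta\equiv-n^{-1/m}$. For large $n$, with probability at least $\exp(-Cn^{1-2/m}\ell^{m+4})$, the unique monotonization labels all objects as positive. The ensemble $f\equiv1$ then has margin 1 and regret $(K-1)n^{-1/m}$. For $m=3$ the event can be chosen so that also $\Lambda(\{1,\dots,n\})\le C\ell^2$.*

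For $m=2$ the regret is thus $n^{-1/2}$ at a confidence level with $\log(1/\delta)=O(\ell^6)$. So Corollary 1 fails for two attributes, whatever the power of the logarithm. For $m=3$ the regret is $n^{2/3}/n$ with $t=O(n^{1/3}\ell^7)$. So $t^2$ in Theorem 5 cannot be replaced by a smaller power of $t$.

*Proof.* We show that the event is likely under another distribution $\tilde P$, and then change the measure. For $a\in\{0,1,\dots\}^m$ let
$$R_a=\prod_j(2^{-a_j-1},2^{-a_j}],\qquad n_a=n\operatorname{vol}(R_a),\qquad\theta_a=\min\{1,\ell^2n_a^{-1/m}\},$$
and let $a^+=a+(1,\dots,1)$. Under $\tilde P$, $x$ is uniform and $\mathbb E[y\mid x]=\theta_a$ on $R_a$. Call $R_a$ *noisy* if $\theta_a<1$, that is, if $n_a>\ell^{2m}$. The other boxes contain only positive labels. Write $y(E)$ for the sum of the labels of the objects in a region $E$.

Halve all sides of a noisy box $s$ times to obtain its cells of level $s$. Do this for $0\le s\le s_a$, where $s_a$ is the last level with $n_a2^{-sm}\ge\ell$. These cells, together with the boxes $R_{a^+}$ for noisy $R_a$, form $O(n)$ sets $E$, all with $n\operatorname{vol}(E)\ge\ell$. By Bernstein's inequality, with $\tilde P$-probability $1-o(1)$, in each of them both the number of objects and $y(E)$ are within $C\sqrt{n\operatorname{vol}(E)\ell}$ of their means. Assume that this holds.

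Let $U$ be a lower set of the cube and let $R_a$ be noisy. At level $s$, at most $m2^{s(m-1)}$ cells of $R_a$ meet $U$ without being contained in it, namely at most one per diagonal. So $U\cap R_a$ is a disjoint union of at most $C2^{s(m-1)}$ whole cells of each level $s$ and of parts of at most $C2^{s_a(m-1)}$ cells of the last level. Each cell of the last level holds at most $C\ell$ objects. Since the label means are nonnegative and $2^{s_a}\le n_a^{1/m}$,
$$y(U\cap R_a)\ge-C\sum_{s\le s_a}2^{s(m-1)}\sqrt{n_a2^{-sm}\ell}-C2^{s_a(m-1)}\ell\ge-C\ell^{3/2}n_a^{1-1/m}.$$
On the other hand, $\theta_{a^+}\ge\theta_a$ gives
$$y(R_{a^+})\ge2^{-m}\ell^2n_a^{1-1/m}-C\sqrt{n_a\ell}.$$
For large $n$ it follows that $y(R_{a^+})>0$ and $y(U\cap R_a)+y(R_{a^+})>0$.

Group all boxes into maximal sequences $R_a,R_{a^+},R_{a^{++}},\dots$. If $U$ meets a box, it contains all later boxes of its sequence, and these have nonnegative label sums. If the first box of a sequence met by $U$ is noisy, the sequence contributes a positive amount to $y(U)$. Otherwise it contributes only positive labels. Hence $y(U)>0$ for every lower set $U$ containing an object. This means that the all-positive labeling is the unique monotonization.

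For $m=3$, intersect this event with the event of Theorem 1 for $\delta=1/4$. In both cases we obtain an event $\mathcal E$ of $\tilde P$-probability at least $1/2$. Bounding the Kullback–Leibler divergence of each label by its $\chi^2$-divergence gives
$$D:=\mathrm{KL}(\tilde P^n\|P^n)\le C\sum_an_a\theta_a^2+Cn^{1-2/m}\le Cn^{1-2/m}\ell^{m+4}.$$
Indeed, $O(\ell^m)$ boxes have $n_a\ge1$, each of them contributes at most $\ell^4n^{1-2/m}$, and the remaining $n_a$ sum to $O(\ell^{m-1})$. Finally, the data processing inequality gives $D\ge\tilde P^n(\mathcal E)\log(1/P^n(\mathcal E))-\log2$, so $P^n(\mathcal E)\ge e^{-2D}/4$. □

## 8. Summary

We proved a data-dependent regret bound for LPRules that holds for all monotonically constrained distributions. For $b$-regular attributes it is, up to logarithms, the square of the earlier bound. For fixed $m$ it gives the rate $1/(\gamma n)$ at any level of noise, and no algorithm does better even on noiseless data. For arbitrary attributes it gives the optimal leading term $\sqrt{d(\gamma)/n}$. We have not determined the best power of the logarithm in the fast rate.
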